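# A Sharp Smoothness Threshold in Partially Linear Models for Non-identically Distributed Clusters under Pooled Design Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the marginal partially linear model with identity link for independent clusters of bounded size that need not be identically distributed. Only the pooled density of the nonparametric covariate is required to be bounded above and below. Suppose that the nonparametric part and the least favourable direction are Hölder continuous of order $\alpha$. Huang, Zhang & Zhou (2007) obtained efficient estimation for $\alpha>1/2$ under density bounds for each cluster, while $\alpha>1/4$ suffices for iid unclustered data. We show that the critical order under pooled conditions is the real root $\alpha_*\approx0.3172$ of $2\alpha^3+3\alpha^2+2\alpha=1$. Above $\alpha_*$, under moment and nondegeneracy conditions, an explicit estimator is asymptotically normal, and it attains the information bound when the covariance is known. Below $\alpha_*$, no estimator is uniformly root-$n$ consistent, even with a binary covariate and independent standard normal errors. The lower bound uses stratified designs whose individual densities are not uniformly bounded.

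*Key words:* clustered data, generalized estimating equations (GEE), minimax lower bound, non-identical distributions, semiparametric efficiency, splines, stratification.

*Running Heading:* Smoothness Threshold for Non-identical Clusters

## 1 Introduction

Efficient estimation in partially linear models for clustered data has been studied with kernels by Lin & Carroll (2001) and Wang *et al.* (2005), and with splines by Huang *et al.* (2007). Later work covers additive models (Cheng *et al.*, 2014), varying coefficients with estimated covariances (Cheng *et al.*, 2016), and weights chosen by boosting (Young & Shah, 2024).

Two features of the theory of Huang *et al.* (2007) motivate this paper. The first is that the clusters need not be identically distributed. Smoothness is asked only of the regression function $\theta$ and of a least favourable direction $\varphi^*$ defined by summing over all clusters. The second is that any Hölder order $\alpha>1/2$ is enough. We ask how far the second feature can be improved when the first is carried to its natural end, so that the density bounds also refer only to the pooled design. This is the position of an analyst whose sample was assembled from strata that are not recorded.

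For iid unclustered data much is known. If $\theta$ and $\varphi^*$ have orders $\alpha$ and $\gamma$, series least squares is root-$n$ consistent when $\alpha+\gamma>1/2$ (Donald & Newey, 1994). Robins *et al.* (2009) proved that this boundary is sharp for closely related functionals, and Liu *et al.* (2017) and Newey & Robins (2018) reached it without smoothness of the design density. These results, like the recent structure-agnostic bounds of Hu & Simchi-Levi (2026), concern iid sampling. One might expect the same boundary for independent data. Stratification can only reduce the variance of a sample mean, and in related problems it leaves the efficiency bound unchanged (Kallus *et al.*, 2020).

We show that the boundary moves. Put

$$
\rho(\alpha,\gamma)=\alpha+\frac{\gamma}{(1+\alpha)(1+\gamma)},\qquad 0<\alpha,\gamma\le1 .
$$

Under the conditions of Section 4.1, with known covariance, efficient estimation is possible if $\rho>1/2$. If $\rho<1/2$ and $\gamma<1/2$, every estimator is polynomially slower than root-$n$ in the worst case. When $\alpha=\gamma$, the threshold is $\alpha_*\approx0.3172$. Hence for $1/4<\alpha<\alpha_*$ there is a class of unclustered experiments that admits no root-$n$ estimator, although one would exist if the observations were drawn iid from the pooled law. We also show that the original spline GEE estimator, with suitably many equally spaced knots, is efficient for $\alpha=\gamma>1/3$.

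The closest precedent we know for a loss caused by non-identical sampling is Garg *et al.* (2023). They showed that one draw from each of many discrete distributions does not permit uniformity testing of their average with a sublinear sample size. In their setting the source distributions can be point masses. Here the pooled density is bounded below and the regression function is continuous, so comparisons between neighbouring observations must be defeated at every scale.

Several of our tools are standard. Mixtures over random signs go back to Birgé & Massart (1995) and Robins *et al.* (2009), among others, and moment matching to Lepski *et al.* (1999). The expansion of a randomly permuted sample around the iid law is a two-component case of the one in Han & Niles-Weed (2024). What is new is the way three scales are combined, and the resulting threshold.

Sections 2 and 3 give the model and the estimator. Section 4 contains the results, Section 5 lists what remains open, and the proofs are in the Appendix.

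## 2 The Model

There are $n$ independent clusters with nonrandom sizes $1\le m_i\le m$, and $N=\sum_i m_i$. Observation $j$ of cluster $i$ has response $Y_{ij}$ and covariates $X_{ij}\in\mathbb R^p$ and $T_{ij}\in[0,1]$. Stacking the observations of a cluster, we assume

$$
Y_i=X_i\beta+\theta(T_i)+e_i,\qquad E(e_i\mid X_i,T_i)=0 .
$$

Let $\Sigma_i=\operatorname{var}(e_i\mid X_i,T_i)$, and let $V_i=V_i(X_i,T_i)$ be a known working covariance matrix. The law of a cluster may depend on both $i$ and $n$.

For arrays $a=(a_{ij})$ and $b=(b_{ij})$, define

$$
\langle a,b\rangle_n=\frac1n\sum_i a_i^tV_i^{-1}b_i,\qquad \langle a,b\rangle=E\langle a,b\rangle_n ,
$$

with norms $\|\cdot\|_n$ and $\|\cdot\|$. A function $f$ on $[0,1]$ is identified with the array $(f(T_{ij}))$, and $x$ denotes the array $(X_{ij}^t)$.

As in Huang *et al.* (2007), let $\varphi^*$ be the coordinatewise projection of $x$ onto $L_2[0,1]$ with respect to $\langle\cdot,\cdot\rangle$. Put

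$$
u=x-\varphi^*,\qquad I_n=\langle u,u\rangle,\qquad \Gamma_n=\frac1n\sum_iE(u_i^tV_i^{-1}\Sigma_iV_i^{-1}u_i).
$$

If $V_i=\Sigma_i$, then $\Gamma_n=I_n$, and $nI_n$ is the semiparametric information bound in equation (16) of that paper. If every $V_i$ is an identity matrix, $\varphi^*$ is the regression of $X$ on $T$ under the pooled law.

## 3 The Estimation Method

Choose $0<\varrho\le\mu<1$ and set

$$
L=\lceil n^{1-\mu}\rceil,\qquad J=\lceil n^{1-\varrho}\rceil,\qquad R=\lceil n/(J\log^2n)\rceil .
$$

Let $\widehat\Pi$ be the $\langle\cdot,\cdot\rangle_n$-projection onto the splines of a fixed degree with $L$ equal knot intervals, and put $\widehat u=x-\widehat\Pi x$. The spline GEE estimator of Huang *et al.* (2007) is

$$
\widetilde\beta=\langle\widehat u,x\rangle_n^{-1}\langle\widehat u,Y\rangle_n .
$$

We add a second, finer centring. Divide $[0,1]$ into $J$ equal cells and each cell into $R$ equal bins. Given an array $a$, compute its mean in each bin. Let $(Qa)_{ij}$ be the unweighted average of the $R$ bin means in the cell containing $T_{ij}$. Our estimator is

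$$
\widehat\beta=\langle\widehat u,x-Qx\rangle_n^{-1}\langle\widehat u,Y-QY\rangle_n .
$$

An estimator is set to zero whenever its formula is undefined.

The equal weighting of bins is the important point. It makes $Q\theta$ a Riemann sum, in the spirit of Gasser & Müller (1979). A Riemann sum fluctuates much less than the ordinary cell mean of $\theta(T_{ij})$, so its covariance with the cell total of $X$ is small however the sample is stratified.

## 4 Asymptotic Results

### 4.1 Assumptions

Fix $m$, $p$, $c_0\ge8$ and $0<\alpha,\gamma\le1$. The norm $\|\cdot\|_{C^\alpha}$ is the supremum norm plus the Hölder seminorm of order $\alpha$. Let $\mathcal P_n(\alpha,\gamma)$ be the class of laws in Section 2 that satisfy the following conditions.

**(A1)** The pooled distribution $N^{-1}\sum_{i,j}\mathcal L(T_{ij})$ has a density on $[0,1]$ with values in $[1/c_0,c_0]$.

**(A2)** $|X_{ij}|\le c_0$ and $E(e_{ij}^4\mid X_i,T_i)\le c_0$.

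**(A3)** The eigenvalues of $\Sigma_i$ and $V_i$ lie in $[1/c_0,c_0]$.

**(A4)** The eigenvalues of $I_n$ are at least $1/c_0$.

**(A5)** $\|\theta\|_{C^\alpha}\le c_0$, and each coordinate of $\varphi^*$ has $C^\gamma$ norm at most $c_0$.

Condition (A1) follows from upper and lower bounds on the individual densities, but is much weaker. No joint density is needed within a cluster, so cluster-level covariates are included.

### 4.2 Estimation of the Parametric Part

**Theorem 1.** *Let $0<\varrho\le\mu\le\gamma/(1+\gamma)$. Along every sequence of laws in $\mathcal P_n(\alpha,\gamma)$,*

$$
\widehat\beta-\beta=I_n^{-1}\langle u,e\rangle_n+o_P(n^{-1/2})+O_P\big(n^{-\alpha(1-\varrho)-\mu}+n^{-\alpha-\varrho}\log^4n\big),\tag{1}
$$

$$
\widetilde\beta-\beta=I_n^{-1}\langle u,e\rangle_n+o_P(n^{-1/2})+O_P\big(n^{-\alpha(1-\mu)-\mu}\big),\tag{2}
$$

*and $\sqrt n\,\Gamma_n^{-1/2}\langle u,e\rangle_n\to\mathrm{Normal}(0,\mathbb I)$ in distribution.*

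Take $\mu=\gamma/(1+\gamma)$ and $\varrho=\mu/(1+\alpha)$. The last term of (1) is then $O_P(n^{-\rho(\alpha,\gamma)}\log^4n)$. Hence $\widehat\beta$ is asymptotically normal if $\rho(\alpha,\gamma)>1/2$, and it attains the information bound if also $V_i=\Sigma_i$. By (2), $\widetilde\beta$ has these properties if $2\alpha+\gamma>1$.

### 4.3 The Lower Bound

Let $p=1$ and fix any cluster sizes. Let $\mathcal Q_n(\alpha,\gamma)$ consist of the laws in $\mathcal P_n(\alpha,\gamma)$ for which

- $X_{ij}\in\{-1,1\}$ and the $N$ pairs $(X_{ij},T_{ij})$ are independent;
- the errors are iid standard normal and independent of the covariates, and $V_i=\Sigma_i$.

**Theorem 2.** *Suppose that $\rho(\alpha,\gamma)<1/2$ and $\gamma<1/2$. There is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal Q_n(\alpha,\gamma)}P\big(|\check\beta-\beta|\ge n^{-1/2+c}\big)\ge\frac12 ,
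$$

*where the infimum is over all estimators.*

The function $\rho(\alpha,\alpha)$ is increasing, and it equals $1/2$ exactly when $2\alpha^3+3\alpha^2+2\alpha=1$. The two theorems therefore give the following.

**Corollary 1.** *Let $\alpha_*$ be the real root of this equation.*

*(i) Take $\mu=\alpha_*/(1+\alpha_*)$, $\varrho=1/2-\alpha_*$ and $V_i=\Sigma_i$. For every $\alpha\in(\alpha_*,1]$,*

$$
(nI_n)^{1/2}(\widehat\beta-\beta)\to\mathrm{Normal}(0,\mathbb I)
$$

*uniformly over $\mathcal P_n(\alpha,\alpha)$.*

*(ii) For $0<\alpha<\alpha_*$, no estimator is root-$n$ consistent uniformly over $\mathcal Q_n(\alpha,\alpha)$.*

The tuning in (i), about $n^{0.76}$ knots and $n^{0.82}$ cells, does not depend on $\alpha$.

### 4.4 Discussion

*Origin of the exponent.* The following is only a guide to the proof. On an interval containing $M=n^{\gamma/(1+\gamma)}$ observations, $\varphi^*$ can move by $1/M$. This changes the expected total of $X$ by a bounded amount, and its effect can be offset by hidden stratification. A component of $\theta$ that varies over cells of $r\le M$ observations has amplitude $(r/n)^\alpha$. Together with a rough pooled density, it produces confounding of size $(r/n)^\alpha/M$.

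Comparisons within a cell would expose this confounding. However, a second component of $\theta$, of amplitude $n^{-\alpha}$, can be tied to the strata so as to shift all such comparisons by $n^{-\alpha}/r$. The two sizes agree when $r=M^{1/(1+\alpha)}$, and their common value is $n^{-\rho}$.

*Comparison with iid sampling.* For iid data with $m_i=1$ and $V_i=1$, each $u_i$ has mean zero given all the $T$'s. This is why the bias of series least squares is a product of two approximation errors in Donald & Newey (1994). Under pooled conditions the residuals are centred only after summing over $i$. Cross-fitting and higher-order corrections remove the analogous own-observation bias in iid problems. Theorem 2 shows that no such device can restore the iid threshold here.

*Scope.* In the proof of Theorem 2, each $T_{ij}$ is confined to a short interval. The lower bound therefore does not apply to the smaller class in which every individual density is uniformly bounded. Theorem 1 applies to both classes.

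## 5 Concluding Remarks

The information bound for non-identically distributed clusters is an average over clusters, but whether it can be attained depends on more than the average law. Under pooled design conditions, the order $1/2$ of Huang *et al.* (2007) can be lowered to $\alpha_*$ and no further.

We have not settled the boundary case $\rho=1/2$ or the exact minimax rate below it. The restriction $\gamma<1/2$ in Theorem 2 is immaterial when $\alpha=\gamma$. It keeps the signal in each block of the construction small, and we do not know whether it can be removed.

## Appendix

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of $n$ and of the law, and $a\asymp b$ if also $b\lesssim a$. Throughout, $n$ is large.

### A.1 Proof of Theorem 1

We work with one coordinate of $x$ at a time. By the assumptions, $u$ is bounded and $\|a\|_n^2\asymp n^{-1}\sum a_{ij}^2$. For $f\in L_2[0,1]$ we have $\|f\|\asymp\|f\|_{L_2}$ and $\langle u,f\rangle=0$.

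**Lemma A.1.** *We have $\|\widehat u-u\|_n^2=O_P(L/n)$. For nonrandom bounded functions $\delta=\delta_n$,*

$$
\langle\widehat u,\delta\rangle_n=O_P\{\|\delta\|_\infty(L/n+n^{-1/2})\}.
$$

*Proof.* Let $B$ be the vector of B-splines multiplied by $\sqrt L$. Then $|B(t)|^2\le L$, and the eigenvalues of $\langle B,B\rangle$ are bounded away from zero (de Boor, 2001).

We use the matrix Chernoff inequality (Tropp, 2012). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, and let $\lambda$ be the least eigenvalue of its mean. Then its own least eigenvalue is below $\lambda/2$ with probability at most $de^{-\lambda/(8b)}$. Taking $b\lesssim L/n$ shows that $\langle B,B\rangle_n^{-1}$ has operator norm $O_P(1)$.

Suppose that $h_i$ is a function of $(X_i,T_i)$ and $\langle h,B\rangle=0$. Independence gives $E|\langle h,B\rangle_n|^2\lesssim L\|h\|^2/n$. Therefore

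$$
\|\widehat\Pi h\|_n^2=O_P(L\|h\|^2/n).\tag{A.1}
$$

Choose a spline $\widetilde\varphi$ with $\|\varphi^*-\widetilde\varphi\|_\infty\lesssim L^{-\gamma}$. Since $\mu\le\gamma/(1+\gamma)$, we have $L^{-\gamma}\lesssim L/n$. The first claim follows from (A.1) and $\widehat u-u=(\varphi^*-\widehat\Pi\varphi^*)-\widehat\Pi u$.

Let $\delta'$ be $\delta$ minus its $\langle\cdot,\cdot\rangle$-projection onto the splines. Then

$$
\langle\widehat u,\delta\rangle_n=\langle\varphi^*-\widetilde\varphi,\delta-\widehat\Pi\delta\rangle_n+\langle u,\delta'\rangle_n-\langle\widehat\Pi u,\widehat\Pi\delta'\rangle_n .
$$

The first term is $O(\|\delta\|_\infty L/n)$. The second has mean zero and variance $O(\|\delta\|_\infty^2/n)$. The third is $O_P(\|\delta\|_\infty L/n)$ by (A.1). ∎

By Chernoff's inequality, with probability tending to one every bin $b$ contains $n_b\asymp n/(JR)\asymp\log^2n$ observations. Let $1_k$ be the indicator of cell $k$, and put

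$$
S_k=n\langle u,1_k\rangle_n,\qquad \widehat S_k=n\langle\widehat u,1_k\rangle_n .
$$

Each $S_k$ has mean zero, so $\sum_kES_k^2\lesssim n$. The Cauchy–Schwarz inequality within cells gives $\sum_k(\widehat S_k-S_k)^2=O_P\{(n/J)\,n\|\widehat u-u\|_n^2\}$. Since $L\le J$, Lemma A.1 yields

$$
\sum_k\widehat S_k^2=O_P(n).\tag{A.2}
$$

*The denominator.* We have $\langle\widehat u,x\rangle_n=\langle\widehat u,\widehat u\rangle_n=I_n+o_P(1)$. Moreover, $|\langle\widehat u,Qx\rangle_n|\lesssim n^{-1}\sum_k|\widehat S_k|=O_P(\sqrt{J/n})=o_P(1)$.

*The errors.* Conditioning on the covariates gives $\langle\widehat u-u,e\rangle_n=o_P(n^{-1/2})$. In $\langle\widehat u,Qe\rangle_n$, an error in bin $b$ of cell $k$ has coefficient $\widehat S_k/(nRn_b)$. By (A.2), the squares of these coefficients sum to $O_P(J/n^2)$. Thus $\langle\widehat u,Qe\rangle_n=o_P(n^{-1/2})$.

*The bias.* Let $t_b$ be the left endpoint of bin $b$. Let $d_b$ be the bin mean of $\theta(T_{ij})-\theta(t_b)$, with $d_b=0$ if the bin is empty. Then $|d_b|\lesssim(JR)^{-\alpha}$. On cell $k$, with sums over its bins, define

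$$
\delta=\theta-R^{-1}\sum_b\{\theta(t_b)+Ed_b\},\qquad \zeta_k=R^{-1}\sum_b(d_b-Ed_b).
$$

If no bin is empty, $\theta-Q\theta=\delta-\sum_k\zeta_k1_k$. The function $\delta$ is nonrandom and $\|\delta\|_\infty\lesssim J^{-\alpha}$. Lemma A.1 gives

$$
\langle\widehat u,\delta\rangle_n=O_P(J^{-\alpha}L/n)+o_P(n^{-1/2}).
$$

Replacing one cluster changes at most $2m$ of the $d_b$. The Efron–Stein inequality therefore gives $\sum_kE\zeta_k^2\lesssim nR^{-2}(JR)^{-2\alpha}$. By (A.2),

$$
n^{-1}\Big|\sum_k\widehat S_k\zeta_k\Big|=O_P\{R^{-1}(JR)^{-\alpha}\}=O_P(n^{-\alpha-\varrho}\log^4n).
$$

This proves (1). For (2), recall that $\widehat u$ is empirically orthogonal to the splines, and apply Lemma A.1 to the error of a spline approximation of $\theta$, which is $O(L^{-\alpha})$. Finally, (A3) and (A4) bound $\Gamma_n$ below, and (A2) gives Lyapunov's condition for $\langle u,e\rangle_n$. ∎

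### A.2 The Construction for Theorem 2

The $N$ observations will be independent and can be grouped into clusters in any way. Since $N\asymp n$, we may assume $m_i=1$. A *point* is a pair $Z=(X,T)$, and $x$ now denotes its first coordinate. Symbols from A.1 are reused.

We construct a random function $\theta$ and random laws for the points such that the posterior mean of $\theta(T_i)$ given all the points is close to $\Delta X_i$, where $\Delta\gg n^{-1/2}$.

**Scales.** As $\rho$ is continuous and increasing in each argument, there are $\alpha'>\alpha$ and $\gamma'\in(\gamma,1/2)$ with $\rho(\alpha',\gamma')=1/2$. Put $\mu=\gamma'/(1+\gamma')<1/3$ and $\varrho=\mu/(1+\alpha')$. Then

$$
\varrho+\alpha'=\tfrac12,\qquad \mu+\alpha'(1-\varrho)=\tfrac12,\qquad \gamma'(1-\mu)=\mu.\tag{A.3}
$$

Set

$$
\delta=\tfrac1{20}\min(\varrho,\ \mu-\varrho,\ 1-3\mu,\ \alpha'-\alpha,\ \gamma'-\gamma),
$$

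$$
\varepsilon=1/\lceil n^\delta\rceil,\qquad K=\lceil20/\delta\rceil,\qquad \Delta=n^{-1/2}\varepsilon^{-1/4}.
$$

Thus $K$ is a constant and $\varepsilon^K\le n^{-20}$. Choose an even integer $r\asymp n^\varrho$ and a multiple $G$ of $1/\varepsilon$ with $G\asymp n^{\mu-\varrho}$. Put $M=Gr$ and $U=r/\varepsilon$.

Cut $[0,1]$ into $\lfloor n/(2M)\rfloor$ *blocks* of length $2M/n$ and a leftover interval. Each block receives $2M$ points, and different blocks are constructed independently. The remaining points, fewer than $2M$, are uniform on the leftover interval with $X$ an independent random sign, and $\theta=0$ there. Each block consists of $G$ equal *cells*, and each cell of $U$ equal *steps*.

**A cell.** Let $\Psi$ be the trapezoid that vanishes at the ends of the cell, is linear on its first and last $\varepsilon U$ steps, and equals one in between. For an interior grid point $u$, let $A_u$ be the union of the two adjacent steps. Let $\psi_u$ be the hat function on $A_u$ with height $\Psi(u)$, so that $\sum_u\psi_u=\Psi$.

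Draw independent variables $\xi_u$ uniform on $[1,2]$ and independent random signs $s_u$. Let $\pi$ be the law under which $T$ has density on the cell proportional to $\prod_u\xi_u^{1(t\in A_u)}$ and $X$ is an independent random sign. This density is within a factor 4 of the uniform one, so $\pi(A_u)\le8/U$. Define

$$
g_u=1_{A_u}-\pi(A_u),\qquad y_s=\sum_us_ug_u,\qquad g=\varepsilon(x+y_s).
$$

Then $|y_s|\le4$ and $|g|\le5\varepsilon$. The cell has $r$ *residents*: $r/2$ points with law $(1+g)\pi$ and $r/2$ with law $(1-g)\pi$.

Fix a polynomial $\kappa$ such that

$$
\int_1^2\kappa(\xi)\,j\xi^j\,d\xi=\int_1^2\xi^j\,d\xi,\qquad 1\le j\le2K.\tag{A.4}
$$

It exists because the monomials are linearly independent. Put $\theta^\circ=\sum_us_u\kappa(\xi_u)\psi_u$. These objects are drawn independently for each cell $k$ and written $\Psi_k,\pi_k,\theta^\circ_k$.

**A block.** Call the first $\varepsilon G$ cells the *reservoir*. Let $\chi$ vanish on the reservoir, rise linearly to one over the next $\varepsilon G$ cells, fall linearly to zero over the last $\varepsilon G$ cells, and equal one on the remaining cells. The latter cells are called *active*.

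For active $k$, draw independent $\eta_k$ uniform on $[0,1/2]$ and independent random signs $z_k$. Put $q_k=1+\varepsilon\eta_k$ for active cells, $q_k=1-G^{-1}\sum_l\eta_l$ for reservoir cells, and $q_k=1$ otherwise. Then $\bar\pi=G^{-1}\sum_kq_k\pi_k$ is a probability law, which we identify with its density. Define

$$
a_k=\frac{\partial\log\bar\pi}{\partial\eta_k},\qquad v=x\chi(t)(1+1/q_k)\ \text{ on cell }k .
$$

These functions have mean zero under $\bar\pi$. Also $|v|\le2$ and $|\sum_kz_ka_k|\le2$.

Take a $C^1$ function $h:[0,1/2]\to[0,1]$ that vanishes at the endpoints, equals one on $[\varepsilon,1/2-\varepsilon]$, and has $|h'|\lesssim1/\varepsilon$. Put $H(\eta)=h(\eta)(1+\varepsilon\eta)/\varepsilon$. Draw $\tau$ uniformly from $[0,1]$, and fix a polynomial $\lambda$ with

$$
\int_0^1\lambda(\tau)\tau^j\,d\tau=1(j=1),\qquad 0\le j\le K.\tag{A.5}
$$

Besides its $M$ residents, the block has $M$ *visitors*. Their laws and the function $\theta$ depend on an independently chosen mode. Let $\nu_k$ be the total number of points in cell $k$. The sums below run over active cells.

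*Mode 0 (probability $1-2\varepsilon$).* Each visitor is assigned to cell $k$ with probability $q_k/G$, and then has law $\pi_k$. Put

$$
\theta=\frac{2\Delta}{1-2\varepsilon}\sum_kh(\eta_k)\frac{(\nu_k-r)(\nu_k-1)}{r\varepsilon^2}\,1(\nu_k\le3r)\,\theta_k^\circ .
$$

*Mode 1 (probability $\varepsilon$).* Each visitor has law $(1+\tau v/M)\bar\pi$. Put

$$
\theta=-2\Delta\varepsilon^{-1}M\lambda(\tau)\sum_kH'(\eta_k)\Psi_k .
$$

*Mode 2 (probability $\varepsilon$).* Each of the two laws $\{1\pm\varepsilon\sqrt\tau(v+\sum_kz_ka_k)\}\bar\pi$ is given to $M/2$ visitors. Put

$$
\theta=2\Delta\varepsilon^{-3}(M-1)\lambda(\tau)\sum_kz_kH(\eta_k)\Psi_k .
$$

Finally, the $2M$ laws are allotted to the indices of the block by a uniform random permutation. All these draws, including the assignments in mode 0, belong to the prior. Given them, $\theta$ is a fixed function and the points are independent.

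**Lemma A.2.** *With prior probability tending to one, the design satisfies (A1) and (A4). Moreover, $\|\theta\|_{C^\alpha}\to0$ and $\|\varphi^*\|_{C^\gamma}\to0$ uniformly over the draws, and $\|\theta\|_\infty\lesssim\Delta M\varepsilon^{-4}$.*

*Proof.* In modes 0, 1 and 2, the sum of the laws of the points, restricted to cell $k$, is respectively

$$
\nu_k\pi_k,\qquad r(1+q_k)(1+\tau x\chi/M)\pi_k,\qquad r(1+q_k)\pi_k .
$$

By Chernoff's inequality, $r\le\nu_k\le3r$ in all cells of all mode 0 blocks with probability tending to one. The pooled density then lies in $[1/8,6]$. Also $\varphi^*=\tau\chi/M$ on mode 1 blocks and $\varphi^*=0$ elsewhere, so $I_n\ge1/2$.

A function bounded by $a$ with Lipschitz constant $a/\ell$, where $\ell\le1$, has $C^\alpha$ norm $O(a\ell^{-\alpha})$. By (A.3), the norms on one block have the following orders:

$$
\begin{aligned}
\theta\text{ in mode 0:}&\quad\Delta r\varepsilon^{-2}(\varepsilon/n)^{-\alpha}\lesssim\varepsilon^{-3}n^{-(\alpha'-\alpha)},\\
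\theta\text{ in modes 1, 2:}&\quad\Delta M\varepsilon^{-4}(\varepsilon r/n)^{-\alpha}\lesssim\varepsilon^{-5}n^{-(\alpha'-\alpha)(1-\varrho)},\\
\varphi^*:&\quad M^{-1}(\varepsilon M/n)^{-\gamma}\lesssim\varepsilon^{-1}n^{-(\gamma'-\gamma)(1-\mu)}.
\end{aligned}
$$

All tend to zero by the choice of $\delta$. The functions vanish at the ends of each block, so the same orders hold on $[0,1]$. ∎

### A.3 Two Lemmas on Stratified Samples

For points $Z_1,\dots,Z_\nu$ and a function $F$ of $d$ points, let $[F]$ be the average of $F$ over all ordered $d$-tuples with distinct indices. Put $b_j=\binom{r/2}{j}$.

We use Bonami's inequality: a polynomial $P$ of degree $d$ in independent random signs satisfies $\|P\|_q\le(q-1)^{d/2}\|P\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

**Lemma A.3.** *Let $\pi$ be any law, let $\int g\,d\pi=0$ and $|g|\le1$, and let $\nu\ge r$ with $r$ even. Draw independently $r/2$ points from each of $(1\pm g)\pi$ and $\nu-r$ points from $\pi$. Let $S$ be the sum of $X$ over the last group.*

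*(i) For a bounded symmetric function $W$ of the points,*

$$
EW=\int W\sum_j(-1)^jb_j[g^{\otimes2j}]\,d\pi^\nu .
$$

*If $\nu>r$, then also*

$$
E(SW)=(\nu-r)\int W\sum_j(-1)^jb_j[x\otimes g^{\otimes2j}]\,d\pi^\nu .
$$

*(ii) Let $F$ have $\pi$-mean zero in each of its $d$ arguments. Under $\pi^\nu$, $b_j\|[F]\|_2\le\|F\|_2$ if $d=2j$, and $b_j\|[F]\|_2\le(\nu-r)^{-1/2}\|F\|_2$ if $d=2j+1$ and $\nu>r$.*

*(iii) Under $\pi^\nu$, $b_j\|[g^{\otimes2j}]\|_K\le(K\|g\|_\infty^2)^j$.*

*Proof.* (i) Expand the product density and average over permutations. A monomial of degree $d$ in $g$ becomes $[g^{\otimes d}]$. The total coefficient of such monomials is that of $y^d$ in $(1+y)^{r/2}(1-y)^{r/2}$. The second formula follows in the same way.

(ii) Terms involving different sets of indices are orthogonal, so $\|[F]\|_2^2\le\|F\|_2^2/\binom\nu d$. Now use $\binom\nu{2j}\ge b_j^2$ and $\binom\nu{2j+1}\ge b_j^2(\nu-r)$.

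(iii) Couple each $Z_i$ with a random sign $\sigma_i$, independently over $i$, so that $g(Z_i)=\|g\|_\infty E(\sigma_i\mid Z_i)$. By multilinearity and Jensen's inequality, replacing $g(Z_i)$ by $\|g\|_\infty\sigma_i$ does not decrease the norm. Apply Bonami's inequality and (ii). ∎

The next lemma is the main step. Its first two terms can each be of order $r$ times the norm of the weights. They cancel so accurately that what remains is the term $W(x)$, which is smaller by a factor $\sqrt r$.

**Lemma A.4.** *Fix $\nu$ with $|\nu-2r|\le\varepsilon r$. Draw a cell with its residents as in A.2, and add $\nu-r$ points with law $\pi$, whose $X$ values sum to $S$. Let $w_i=w(Z_i;\{Z_1,\dots,Z_\nu\})$, where $w$ is nonrandom, $|w|\le1$, and $w=0$ whenever some $A_u$ contains more than $K$ points. Write $W(f)=\sum_iw_if(Z_i)$. Then*

$$
\Big|E\Big\{\frac{\nu(\nu-1)}{r\varepsilon^2}W(\theta^\circ)+\frac{\nu}{\nu-r}SW(\Psi)-W(x)\Big\}\Big|\lesssim\Big(\varepsilon r\,E\sum_iw_i^2\Big)^{1/2}+n^{-10}.
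$$

*Proof.* Let $\bar E$ denote expectation when $\xi$ has its prior law and the points are iid from $\pi$ given $\xi$. Put $\sigma^2=\bar E\sum_iw_i^2$. Norms are taken under products of $\pi$ for fixed $\xi$, and $E_s$ is the average over the signs.

*Step 1: change of measure.* Put $B_s=\sum_j(-1)^jb_j[g^{\otimes2j}]$ and $B=E_sB_s$. Lemma A.3(iii) gives $\|B-1\|_K\lesssim\varepsilon^2$. Hence

$$
EW(x)=\bar EW(x)+O(\varepsilon^2\sqrt r\,\sigma).
$$

By Markov's inequality, $\bar E\,1(B<1/2)\lesssim\varepsilon^{2K}$, so $\sigma^2\le2E\sum_iw_i^2+O(n\varepsilon^{2K})$. It is therefore enough to show that the first two terms of the lemma have total expectation

$$
\bar EW(x)+O(\sqrt{\varepsilon r}\,\sigma+n^{-10}).
$$

*Step 2: averaging the signs.* Let $s'$ be an independent copy of $s$, and put $\omega=\int y_sy_{s'}\,d\pi$. Then $|\omega|\le16$, $E\omega=0$, and

$$
E\omega^2=\sum_{u,u'}\Big(\int g_ug_{u'}\,d\pi\Big)^2\lesssim U^{-1}.
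$$

Indeed, $O(U)$ of these integrals are $O(U^{-1})$ and the rest are $O(U^{-2})$. Bonami's inequality gives $E\omega^6\lesssim U^{-3}$.

Since $x$ has norm one and is orthogonal to $y_s$,

$$
\|E_s(x+y_s)^{\otimes d}-x^{\otimes d}\|_2^2=E\{(1+\omega)^d-1-d\omega\}\lesssim17^d/U.\tag{A.6}
$$

Define

$$
\Lambda=\nu\sum_j(-\varepsilon^2)^jb_j[x^{\otimes(2j+1)}].
$$

By Lemma A.3(ii), $\|\Lambda\|_2\lesssim\sqrt r$. By the same lemma and (A.6), $\Lambda$ differs from $\nu E_s\sum_j(-1)^jb_j[x\otimes g^{\otimes2j}]$ by a term of norm

$$
O\Big\{\sqrt{r/U}\sum_{j\ge1}(17\varepsilon^2)^j\Big\}=O(\varepsilon^2).
$$

Lemma A.3(i) now gives

$$
\frac\nu{\nu-r}E\{SW(\Psi)\}=\bar E\{W(\Psi)\Lambda\}+O(\varepsilon^2\sqrt r\,\sigma).\tag{A.7}
$$

Next,

$$
EW(\theta^\circ)=\sum_u\bar E\{\kappa(\xi_u)W(\psi_u)E_s(s_uB_s)\}.\tag{A.8}
$$

Expand $E_s\{s_u(x+y_s)^{\otimes d}\}$ according to the degree in $y_s$. Degrees zero and two contribute nothing, by the symmetry $s\mapsto-s$. Let $F_{u,d}$ be the contribution of degrees three and higher. Then

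$$
\sum_u\|F_{u,d}\|_2^2=E\Big\{(s\cdot s')\sum_{i\ge3}\binom di\omega^i\Big\}\le17^d(U\,E\omega^6)^{1/2}\lesssim17^d/U.\tag{A.9}
$$

Degree one contributes $d[g_u\otimes x^{\otimes(d-1)}]$ after symmetrization.

Let $[\cdot]_l$ be the average with point $l$ omitted, and define

$$
\Lambda_l=(\nu-1)\sum_j(-\varepsilon^2)^jb_j(1-2j/r)[x^{\otimes(2j+1)}]_l .
$$

Using $2(j+1)b_{j+1}=(r-2j)b_j$, we obtain

$$
\frac{\nu(\nu-1)}{r\varepsilon^2}E_s(s_uB_s)=-\sum_lg_u(T_l)\Lambda_l+R_u'.\tag{A.10}
$$

The remainder involves only the $F_{u,2j}$ with $j\ge2$. By (A.9) and Lemma A.3(ii),

$$
\sum_u\|R_u'\|_2^2\lesssim(r/\varepsilon^2)^2\varepsilon^8/U=\varepsilon^5r .
$$

*Step 3: restoring the omitted point.* We have $\nu[x^{\otimes d}]=(\nu-d)[x^{\otimes d}]_l+dX_l[x^{\otimes(d-1)}]_l$. Hence $\Lambda_l=\Lambda-X_l-D_l$, where

$$
D_l=\sum_{j\ge1}(-\varepsilon^2)^jb_j\Big\{2j\Big(\frac{\nu-1}r-1\Big)[x^{\otimes(2j+1)}]_l+(2j+1)X_l[x^{\otimes2j}]_l\Big\}.
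$$

Lemma A.3(ii), applied to $\nu-1$ points, gives $\|D_l\|_2\lesssim\varepsilon^2$. The $D_l$ depend only on the $X$'s, which under $\pi^\nu$ are independent of the $T$'s. Therefore

$$
\sum_u\Big\|\sum_lg_u(T_l)D_l\Big\|_2^2\lesssim\varepsilon^4r,\qquad \sum_u\Big\|\pi(A_u)\sum_lX_l\Big\|_2^2\lesssim\varepsilon .
$$

Let $n_u$ be the number of points in $A_u$. The right side of (A.10) thus equals

$$
-\{n_u-\nu\pi(A_u)\}\Lambda+\sum_{l:\,T_l\in A_u}X_l+R_u,\qquad \sum_u\|R_u\|_2^2\lesssim\varepsilon r.\tag{A.11}
$$

The assumption on $w$ implies $\sum_uW(\psi_u)^2\le2K\sum_iw_i^2$. When (A.11) is inserted in (A.8), the $R_u$ therefore contribute $O(\sqrt{\varepsilon r}\,\sigma)$.

*Step 4: integration over $\xi_u$.* Under $\bar E$, condition on the points and on all the $\xi$'s except $\xi_u$. The density of $\xi_u$ is then proportional to

$$
\ell(\xi)=\xi^{n_u}(1+a\xi)^{-\nu},
$$

where $\pi(A_u)=a\xi/(1+a\xi)$ and $\nu a\lesssim\varepsilon$. Note that $\xi\ell'(\xi)/\ell(\xi)=n_u-\nu\pi(A_u)$ and $\int_1^2\ell\ge1/2$.

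The coefficient of $\xi^{n_u+j}$ in the power series of $\ell$ has absolute value at most $(\nu a)^j$. Applying (A.4) to the terms with $j\le K$ gives

$$
\bar E\big[\kappa(\xi_u)\{n_u-\nu\pi(A_u)\}\mid Z\big]=1+O(\varepsilon^K)\quad\text{if }1\le n_u\le K.\tag{A.12}
$$

If $n_u=1$, then $\ell(\xi)=\xi+O(\varepsilon)$, and (A.4) with $j=1$ gives

$$
\bar E\{\kappa(\xi_u)\mid Z\}=1+O(\varepsilon).\tag{A.13}
$$

Now $W(\psi_u)=0$ unless $1\le n_u\le K$, and both $W(\psi_u)$ and $\Lambda$ depend only on the points. By (A.12), the first term of (A.11) contributes $-\bar E\{W(\Psi)\Lambda\}+O(n^{-10})$. This cancels the main term of (A.7).

The second term of (A.11) contributes $\bar E\sum_iw_iX_i^*$, where

$$
X_i^*=\sum_u\psi_u(T_i)\,\bar E\{\kappa(\xi_u)\mid Z\}\sum_{l:\,T_l\in A_u}X_l .
$$

When all $n_u\le K$, the $X_i^*$ are bounded. If $\Psi(T_i)=1$ and no other point lies within two steps of $T_i$, then $X_i^*=X_i+O(\varepsilon)$ by (A.13). These two conditions fail with probability $O(\varepsilon+\nu/U)=O(\varepsilon)$. The Cauchy–Schwarz inequality gives

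$$
\bar E\sum_iw_iX_i^*=\bar EW(x)+O(\sqrt{\varepsilon r}\,\sigma),
$$

as required in Step 1. ∎

### A.4 The Posterior Mean in a Block

**Lemma A.5.** *Let $\mathcal D$ be the $2M$ points of one block. Then*

$$
E\sum_{i=1}^{2M}\big[E\{\theta(T_i)\mid\mathcal D\}-\Delta X_i\big]^2\lesssim\varepsilon M\Delta^2 .
$$

*Proof.* Let $\Omega$ be the event that $|\nu_k-2r|\le\varepsilon r$ for every active cell and that no set $A_u$ contains more than $K$ points.

Condition on all prior draws except the assignments in mode 0. The points are still independent. The expected count is in $[2r,2r+\varepsilon r/2]$ for an active cell, and at most $24\varepsilon$ for a set $A_u$. Chernoff's inequality and a union bound give

$$
P(\Omega^c)\le2Ge^{-c\varepsilon^2r}+GU(24\varepsilon)^{K+1}=O(n^{-10}).
$$

Put

$$
w_i=1_\Omega\big[E\{\theta(T_i)\mid\mathcal D\}-\Delta X_i\big],\qquad W(f)=\sum_iw_if(Z_i),\qquad \|w\|^2=E\sum_iw_i^2 .
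$$

The bracket is bounded by one, so it suffices to bound $\|w\|^2$. Because of the random permutation, $w_i$ is a fixed function of $Z_i$ and the unordered set of points. Also

$$
\|w\|^2=EW(\theta)-\Delta EW(x).\tag{A.14}
$$

Let $E_0$ denote expectation given mode 0. Let $S_k$ be the sum of $X$ over the visitors in cell $k$.

*Modes 1 and 2.* Condition on $\eta$, $z$, the $\xi$'s and $s$'s, and the residents. In mode 0 the visitors are iid from $\bar\pi$. In modes 1 and 2, their symmetrized densities with respect to $\bar\pi^M$ are

$$
\sum_j\tau^j\binom MjM^{-j}[v^{\otimes j}]\qquad\text{and}\qquad\sum_j(-\tau\varepsilon^2)^j\binom{M/2}j\Big[\Big(v+\sum_kz_ka_k\Big)^{\otimes2j}\Big].
$$

The second formula is Lemma A.3(i) with $r=\nu=M$. The coefficients of $\tau^j$ have $L_2$ norms at most $(2/\sqrt M)^j$ and $(4\varepsilon)^{2j}$, and both bounds are at most $\varepsilon^j$.

By (A.5), integration against $\lambda(\tau)$ leaves the coefficient of $\tau$, up to an error of norm $O(\varepsilon^K)$. In mode 1 this coefficient is $M^{-1}\sum_iv(Z_i)$. In mode 2, multiplying it by $z_k$ and averaging over $z$ gives

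$$
-\frac{\varepsilon^2}{M-1}\sum_{i\ne l}v(Z_i)a_k(Z_l).
$$

Here and in the next two displays, $i$ and $l$ run over visitors and $k$ over active cells. It follows that

$$
E\{W(\theta);\text{mode}\ne0\}=-2\Delta\sum_kE_0\Big[W(\Psi_k)\Big\{H'(\eta_k)\sum_iv(Z_i)+H(\eta_k)\sum_{i\ne l}v(Z_i)a_k(Z_l)\Big\}\Big]+O(n^{-10}).
$$

Since $\chi$ is zero on the reservoir and one on cell $k$, we have $\partial(v\bar\pi)/\partial\eta_k=(\varepsilon/q_k)x1_k\bar\pi$, where $1_k$ is the indicator of the cell. Hence

$$
\frac\partial{\partial\eta_k}\Big\{\prod_l\bar\pi(Z_l)\sum_iv(Z_i)\Big\}=\prod_l\bar\pi(Z_l)\Big\{\sum_{i\ne l}v(Z_i)a_k(Z_l)+\frac\varepsilon{q_k}S_k\Big\}.
$$

Multiply by $H(\eta_k)$ and integrate by parts in $\eta_k$. The boundary terms vanish, and neither $W(\Psi_k)$ nor the law of the residents depends on $\eta$. As $H(\eta_k)\varepsilon/q_k=h(\eta_k)$, we get

$$
E\{W(\theta);\text{mode}\ne0\}=2\Delta\sum_kE_0\{h(\eta_k)S_kW(\Psi_k)\}+O(n^{-10}).\tag{A.15}
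$$

*Adding mode 0.* Put $\Delta_k=2\Delta h(\eta_k)(\nu_k-r)/\nu_k$ for active cells and $\Delta_k=0$ for the others. By (A.15) and the definition of $\theta$ in mode 0,

$$
EW(\theta)=\sum_{k\text{ active}}E_0\Big[\Delta_k\Big\{\frac{\nu_k(\nu_k-1)}{r\varepsilon^2}W(\theta_k^\circ)+\frac{\nu_k}{\nu_k-r}S_kW(\Psi_k)\Big\};\Omega\Big]+O(n^{-10}).
$$

In the $k$th term, condition on $\eta$, on all cell counts, and on the points in the other cells. Cell $k$ then has the distribution described in Lemma A.4. We apply that lemma and the Cauchy–Schwarz inequality over cells, noting that $E_0\sum_iw_i^2\le2\|w\|^2$. This gives

$$
EW(\theta)=\sum_kE_0\{\Delta_kW(x1_k)\}+O(\Delta\sqrt{\varepsilon M}\,\|w\|+n^{-9}).
$$

On $\Omega$, an active cell has $|\Delta_k-\Delta|\lesssim\Delta\{\varepsilon+1-h(\eta_k)\}$, and $h(\eta_k)\ne1$ has probability $O(\varepsilon)$. There are $3\varepsilon G$ inactive cells. Thus

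$$
E_0\Big\{1_\Omega\sum_k\nu_k(\Delta_k-\Delta)^2\Big\}\lesssim\varepsilon M\Delta^2 ,
$$

and every $\Delta_k$ may be replaced by $\Delta$ within the same error.

Modes 1 and 2 have total probability $2\varepsilon$, so $|E_0W(x)-EW(x)|\lesssim\sqrt{\varepsilon M}\,\|w\|$. By (A.14),

$$
\|w\|^2\lesssim\Delta\sqrt{\varepsilon M}\,\|w\|+n^{-9},
$$

and the lemma follows. ∎

### A.5 Proof of Theorem 2

Let $\zeta$ be a bounded random variable with $E\zeta=1$ and $E\zeta^j=0$ for odd $j$ with $3\le j\le K$. To obtain one, take an odd polynomial on $[-1,1]$ that is orthogonal to those powers but not to the first power. Add a small multiple of it to the uniform density, and rescale the resulting variable.

Multiply $\theta$ on each block by an independent copy of $\zeta$. Consider two priors with the same distribution of design laws. Under the first the parameters are $(-\Delta,\zeta\theta)$, and under the second they are $(\Delta,-\zeta\theta)$. By Lemma A.2, both give mass $1-o(1)$ to $\mathcal Q_n(\alpha,\gamma)$.

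Condition on the points $\mathcal D$ of one block. Its response vector is $\pm\vartheta+e$ under the two priors, where $\vartheta_i=\zeta\theta(T_i)-\Delta X_i$. The squared Euclidean norms of $\vartheta$ and of $(\zeta\theta(T_i))_i$ are

$$
O(M^3\Delta^2\varepsilon^{-8})=O(n^{3\mu-1}\varepsilon^{-17/2}),
$$

and so are at most $\varepsilon$.

Relative to the standard normal law $\Phi$ on $\mathbb R^{2M}$, the two conditional densities are

$$
f_\pm(y)=E\{\exp(\pm\vartheta\cdot y-|\vartheta|^2/2)\mid\mathcal D\}.
$$

They satisfy $f_++f_-\ge2e^{-1/2}>1$. Let $\vartheta'$ be a conditionally independent copy of $\vartheta$. The squared Hellinger distance between the two conditional laws is then at most

$$
\int(f_+-f_-)^2\,d\Phi=4E\{\sinh(\vartheta\cdot\vartheta')\mid\mathcal D\}=4\sum_{j\text{ odd}}\frac{|E(\vartheta^{\otimes j}\mid\mathcal D)|^2}{j!}.
$$

By Lemma A.5, the term $j=1$ has expectation $O(\varepsilon M\Delta^2)$. For odd $3\le j\le K$, the $j$th tensor power of $(\zeta\theta(T_i))_i$ has conditional mean zero. Hence

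$$
|E(\vartheta^{\otimes j}\mid\mathcal D)|\le j\varepsilon^{(j-1)/2}\Delta\sqrt{2M}.
$$

The terms with $j>K$ sum to $O(\varepsilon^K)$.

The law of $\mathcal D$ is the same under both priors. The squared Hellinger distance for the data of one block is therefore $O(\varepsilon M\Delta^2)$. For the leftover observations it is $O(M\Delta^2)$. Squared Hellinger distance is subadditive over independent components, so for the whole sample it is

$$
O(\varepsilon n\Delta^2+M\Delta^2)=O(\varepsilon^{1/2})+o(1)\to0 .
$$

The total variation distance between the two mixtures thus tends to zero. For any estimator $\check\beta$, the events $\{|\check\beta-\Delta|<\Delta\}$ and $\{|\check\beta+\Delta|<\Delta\}$ are disjoint. Consequently

$$
\sup_{P\in\mathcal Q_n(\alpha,\gamma)}P(|\check\beta-\beta|\ge\Delta)\ge\tfrac12-o(1),
$$

uniformly in $\check\beta$. Since $\Delta\gtrsim n^{-1/2+\delta/4}$, the theorem holds with $c=\delta/5$. ∎
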